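# Tight Generalization Bounds for Sampling and Selecting from Rashomon Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rashomon set consists of all models whose empirical loss is within $\psi$ of the minimum. For $L$-Lipschitz, $m$-strongly convex losses, its worst member can overfit by order $L\sqrt{\psi/m}$ at any sample size $n$. The same term appears in the guarantees of Ganesh, Thakurta and Upadhyay for sampling from the set. We determine how much a *selected* member overfits, when it is drawn from a log-concave prior (for example, uniformly) or optimizes a convex secondary criterion. With $\gamma=L^2/(mn)$, the expected generalization gap is $O(\psi^{1/4}\gamma^{3/4}+\gamma\log^2 n)$ in every dimension. The rate $n^{-3/4}$ is attained by uniform sampling for mean estimation over a polytope. We also find the exact order of uniform stability, and bound the excess population risk by $O(\psi+\gamma\log^2 n)$ for all $\psi$ simultaneously. This removes the term $L\sqrt{\psi/m}$ from the risk of the private Rashomon sampler, with no change to the algorithm.

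## 1 Introduction

Let $\mathcal C\subset\mathbb R^p$ be a convex body, and let each loss $\ell(\cdot;z)$ be $L$-Lipschitz and $m$-strongly convex on $\mathcal C$. For a data set $D=(z_1,\dots,z_n)\sim P^n$ with $n\ge2$, write $\mathcal L_D=\frac1n\sum_i\ell(\cdot;z_i)$ and $\mathcal L_P=\mathbb E_{z\sim P}\,\ell(\cdot;z)$. The *Rashomon set* [Bre01] at threshold $\psi$ is
$$\mathcal G_D(\psi)=\{\theta\in\mathcal C:\ \mathcal L_D(\theta)\le\min_{\mathcal C}\mathcal L_D+\psi\}.$$
One samples from this set to measure disagreement among good models, or searches it for a model with some further property, such as small $\ell_1$ norm. Either way, the model that is used is not the empirical minimizer.

The minimizer has uniform stability and expected generalization gap $O(\gamma)$, where
$$\gamma:=\frac{L^2}{mn}.$$
For their Rashomon sampler, Ganesh, Thakurta and Upadhyay [GTU22, Theorems 2.5 and 2.6] prove uniform stability $O(\gamma+L\sqrt{\psi/m})$ and deduce a population risk bound. The second term does not decrease with $n$. It is the Lipschitz constant times a bound on the diameter of the set, so an adversarial choice from the set has the same guarantee. We ask:

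> *How much does a model overfit when it is chosen from the Rashomon set at random, or by a convex criterion?*

The answer has three parts, all independent of the dimension.

1. At a fixed threshold, the worst-case expected generalization gap has order $n^{-3/4}$.
2. The worst-case uniform stability has order $n^{-1/2}$, so bounding the gap by the stability parameter gives the wrong rate.
3. If a sampler fixes the *size* of the Rashomon set instead of its threshold, both quantities are at most $2\gamma$, however large the set is.

### 1.1 Related Work

**Approximate empirical minimizers.** Shalev-Shwartz, Shamir, Srebro and Sridharan [SSSS09] bound the excess risk of an arbitrary member of $\mathcal G_D(\psi)$ by $O(\gamma+L\sqrt{\psi/m})$, and show that the square root is necessary. Klochkov and Zhivotovskiy [KZ21, Proposition 2.1] prove a high-probability version. The square root can be avoided for generalized linear losses [SSS08]. For lower bounds with little or no strong convexity, see [Fel16, BL26]. We add no assumption on the loss, and restrict how the model is chosen.

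**Rashomon sets.** Optimization over the Rashomon set is used to study variable importance [FRD19], fairness [CRC21] and simplicity [SRP22]. The generalization bounds in these works depend on the complexity of a model class. The relative volume of the set, called the *Rashomon ratio*, was introduced in [SRP22]. Hsu, Chen, Zhong and Semenova [HCZS25] show that the sets of neighboring data sets contain one another after a small increase in threshold. In high dimension, such an increase can multiply the volume by an enormous factor, so these inclusions alone do not give stability of a random member.

**Stability.** Gibbs distributions of strongly convex losses are $O(\gamma)$-stable [GTU22, GLL22], and the proof in [GLL22] uses a transportation inequality. Nearly optimal tail bounds for one stable algorithm are due to [FV19, BKZ20], and [NN26] removes the remaining logarithm. We need a bound that is uniform over a continuum of stable algorithms. The bounds of Foster et al. [FGK+19] for stable hypothesis sets involve a diameter-type quantity or a data-dependent Rademacher complexity. Our Lemma 3.3 instead extends the dyadic argument of [BKZ20] to a path of algorithms.

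**Other ideas we use.** The geometric input is McCann's displacement convexity [McC97], which has been applied to density constraints in crowd motion [MRS10]. Square-root sensitivity of constrained optimizers is familiar from perturbation analysis [BS00]. The exponent $3/4$ arises for a similar reason in Bahadur's representation of sample quantiles [Bah66].

### 1.2 Our Contributions

For a probability measure $\mu$, write $f(\mu)=\int f\,d\mu$ and $\operatorname{gap}_D(\mu)=\mathcal L_P(\mu)-\mathcal L_D(\mu)$. The letters $c,C$ denote positive absolute constants.

**Definition 1.1 (Convex selection rule).** A convex selection rule assigns a distribution $\mu_D(\psi)$ on $\mathcal G_D(\psi)$ to each $D$ and $\psi\ge0$ in one of two ways.

1. **Sampling.** Fix a prior $\pi$ on $\mathcal C$ whose density is log-concave and positive in the interior, and set $\mu_D(\psi)=\pi(\,\cdot\mid\mathcal G_D(\psi))$. For $\psi=0$ this means the point mass at the empirical minimizer. The *uniform rule* takes $\pi$ uniform.
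2. **Optimizing.** Fix a continuous convex $R:\mathcal C\to\mathbb R$, and return the minimizer of $R$ over $\mathcal G_D(\psi)$, breaking ties by least Euclidean norm.

The prior and the criterion must not depend on $D$. Our bounds involve no parameter of either.

**Informal Theorem 1.2 (Corresponds to Theorems 2.1, 3.1, 3.2 and 4.1).** *Every convex selection rule satisfies the upper bounds in Table 1. For $\psi\le L^2/(32m)$, the lower bounds hold for the uniform rule.*

| | Previous bound | Our upper bound | Lower bound |
|---|---|---|---|
| Expected gap | $\gamma+L\sqrt{\psi/m}$ | $\gamma\log^2n+\psi^{1/4}\gamma^{3/4}$ | $\gamma+\psi^{1/4}\gamma^{3/4}$ |
| Uniform stability | $\gamma+L\sqrt{\psi/m}$ | $\gamma+(n\psi)^{1/4}\gamma^{3/4}$ | $\gamma+(n\psi)^{1/4}\gamma^{3/4}$ |
| Excess population risk | $\gamma+\psi+L\sqrt{\psi/m}$ | $\gamma\log^2n+\psi$ | $\gamma+\psi$ |

*Table 1: Dimension-free bounds, up to constants. For the uniform rule in dimension $p$, our upper and lower bounds in the first two rows become their minimum with $\gamma\sqrt p$.*

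The bounds on the gap match up to constants when $\psi\ge\gamma\log^8n$, and up to a factor $\log^2n$ otherwise.

**Indexing by the Rashomon ratio (Section 2).** We index the Rashomon sets of $D$ by their prior mass. At a fixed mass, replacing one example moves the conditioned prior by at most $2L/(mn)$ in Wasserstein distance. As the mass varies, these distributions trace a path that is $\frac12$-Hölder in the threshold. Both facts follow from one transport inequality.

**Generalization along the path (Section 3).** A rule with a fixed threshold stops at a data-dependent point of this path. We show that, along the whole path, the gap is within $O(\gamma\log^2n)$ of an ordinary empirical process. The increments of that process are bounded like those of Brownian motion with variance $O(\gamma)$ per unit of threshold. The stopping point fluctuates by about $\sqrt{\psi\gamma}$, which leads to the rate $(\gamma\sqrt{\psi\gamma})^{1/2}$.

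### 1.3 Applications

**Private Rashomon sampling (Section 3.4).** The sampler of [GTU22], at any inverse temperature $\beta$, has expected excess population risk $O(\psi+p/\beta+\gamma\log^2n)$.

**Choosing the threshold (Section 3.2).** The earlier bounds guarantee the near-optimal risk $\widetilde O(\gamma)$ only for $\psi=\widetilde O(\gamma/n)$. We allow $\psi=\widetilde O(\gamma)$, which is $n$ times larger, and $\psi$ may be chosen after looking at the data.

**Organization.** Sections 2 and 3 prove the upper bounds, and Section 4 proves the lower bounds. Section 5 discusses limitations. Appendix A lists the standard facts we use, and Appendix B contains a deferred calculation.

## 2 Stability of Selection Rules

A rule is *$\alpha$-uniformly stable* if $|\ell(\mu_D;z)-\ell(\mu_{D'};z)|\le\alpha$ for all $z$ and all neighboring $D,D'$, meaning data sets that differ in one example.

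**Theorem 2.1.** *At a fixed threshold $\psi$, every convex selection rule is $C(\gamma+(n\psi)^{1/4}\gamma^{3/4})$-uniformly stable. The uniform rule is also $C\gamma\sqrt p$-uniformly stable. A sampling rule whose threshold is chosen to give the Rashomon set a fixed prior mass is $2\gamma$-uniformly stable.*

In all proofs we rescale so that $L=m=1$ and $\gamma=1/n$. By Lemma A.4, it suffices to prove the upper bounds for sampling rules, so we fix a prior $\pi$.

### 2.1 A Transport Inequality for Sublevel Sets

**Lemma 2.2.** *Let $f,f'$ be continuous and $1$-strongly convex on $\mathcal C$, with negative minima, and suppose that $g=f'-f$ is $\Delta$-Lipschitz. Let $\mu,\mu'$ be $\pi$ conditioned on $\{f\le0\}$ and $\{f'\le0\}$, and let $v,v'$ be the masses of these sets. Put*
$$W=W_2(\mu,\mu'),\quad a=-f(\mu),\quad a'=-f'(\mu'),\quad \eta=\max\{g(\mu),-g(\mu')\}.$$
*Then:*

1. *If $v=v'$, then $W\le\Delta$.*
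2. *$W^2\le2\eta$.*
3. *$W\le\Delta+\eta/(2\sqrt{\min\{a,a'\}})$.*

*Proof.* Exchanging $f$ and $f'$ preserves $\eta$, so we may assume $\Lambda:=\log(v'/v)\ge0$. Let $\mu_t$ be the displacement interpolation from $\mu$ to $\mu'$. Fact A.1 and log-concavity of the prior give $\mu_t\le e^{-t\Lambda}\pi/v$ as measures. Therefore
$$f(\mu_t)\ge-\int\max\{-f,0\}\,d\mu_t\ge-e^{-t\Lambda}a.$$
Strong convexity along each transport segment gives
$$f(\mu_t)\le-(1-t)a+tf(\mu')-\tfrac12t(1-t)W^2.$$
The two bounds agree at $t=0$, so we may compare their derivatives there. Since $f(\mu')=-a'-g(\mu')$, this yields
$$\tfrac12W^2\le(1-\Lambda)a-a'-g(\mu').\tag{1}$$
The derivation did not use the sign of $\Lambda$. Exchanging the two functions, we also get
$$\tfrac12W^2\le(1+\Lambda)a'-a+g(\mu).\tag{2}$$
Add (1) and (2), and use $g(\mu)-g(\mu')\le\Delta W$:
$$W^2\le(a'-a)\Lambda+\Delta W.\tag{3}$$
The case $\Lambda=0$ is part 1.

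If $\Lambda\ge1$, part 2 follows from (1). Otherwise, add $1-\Lambda$ times (2) to (1), to get
$$(2-\Lambda)\tfrac12W^2\le-a'\Lambda^2+(2-\Lambda)\eta.$$
This proves part 2.

Finally, (1) implies $a'-a\le\eta-a\Lambda$, so $(a'-a)\Lambda\le\eta^2/(4a)$. Substituting in (3) proves part 3. ∎

### 2.2 The Rashomon Path

Let $\mathcal E_D=\mathcal L_D-\min\mathcal L_D$, which takes values in $[0,2]$. The map $s\mapsto\pi(\mathcal G_D(s))$ is continuous, because level sets of a strictly convex function are null. It increases strictly from $0$ to $1$ on $[0,\max\mathcal E_D]$, because $\pi$ charges every nonempty relatively open subset of $\mathcal C$. Let $s_D:[0,1]\to[0,2]$ be its inverse, and define the *Rashomon path*
$$\nu_{D,v}=\mu_D(s_D(v)),\qquad v\in[0,1].$$
For $v=\pi(\mathcal G_D(\psi))$ we have $\mu_D(\psi)=\nu_{D,v}$ and $s_D(v)\le\psi$, with equality if $v<1$.

**Lemma 2.3.** *For neighboring $D,D'$ and all $v,v'\in[0,1]$,*
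$$W_2(\nu_{D,v},\nu_{D',v})\le2/n,\tag{4}$$
$$W_2(\nu_{D,v},\nu_{D,v'})^2\le2|s_D(v)-s_D(v')|,\tag{5}$$
$$\big|\sqrt{s_D(v)}-\sqrt{s_{D'}(v)}\big|\le2\sqrt2/n.\tag{6}$$

*Proof.* The function $\mathcal L_{D'}-\mathcal L_D$ is $\Delta$-Lipschitz with $\Delta=2/n$. For positive masses, apply Lemma 2.2 with $f=\mathcal E_D-s_D(v)$. Part 1 with $f'=\mathcal E_{D'}-s_{D'}(v)$ gives (4), and part 2 with $f'=\mathcal E_D-s_D(v')$ gives (5). Both extend to mass zero, since the sets shrink to the empirical minimizer.

Let $\theta'$ minimize $\mathcal L_{D'}$. By quadratic growth,
$$\mathcal E_{D'}(\theta)\le\mathcal L_D(\theta)-\mathcal L_D(\theta')+\Delta\|\theta-\theta'\|\le\mathcal E_D(\theta)+\Delta\sqrt{2\mathcal E_{D'}(\theta)}.$$
Hence
$$\sqrt{\mathcal E_{D'}(\theta)}\le\sqrt{\mathcal E_D(\theta)}+\sqrt2\,\Delta.\tag{7}$$
So $\mathcal G_D(s)\subseteq\mathcal G_{D'}((\sqrt s+\sqrt2\Delta)^2)$ for every $s$. This inclusion and its symmetric counterpart give (6). ∎

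*Proof of Theorem 2.1.* The losses are $1$-Lipschitz, so it suffices to bound Wasserstein distances. The claim for fixed mass is (4), which also covers $\psi=0$.

For $\psi>0$, put $r=\sqrt{2\psi}$ and $\Delta=2/n$. Apply Lemma 2.2 to $\mathcal E_D-\psi$ and $\mathcal E_{D'}-\psi$. Squaring (7) and its symmetric counterpart gives $\eta\le2\Delta(r+\Delta)$. By part 2,
$$W\le2\sqrt{\Delta(r+\Delta)}\le C(n^{-1}+\psi^{1/4}n^{-1/2}),$$
which is the first claim.

For the uniform rule, let $V(s)$ be the volume of $\mathcal G_D(s)$. For $s<s'$, shrinking $\mathcal G_D(s')$ by the factor $s/s'$ about the minimizer gives a subset of $\mathcal G_D(s)$. Thus
$$V(s)/s^p\text{ is nonincreasing.}\tag{8}$$
It follows that $a=\int_0^\psi V(s)/V(\psi)\,ds\ge\psi/(p+1)$, and likewise for $a'$. If $r\ge\Delta$, part 3 gives $W\le\Delta+2\Delta\sqrt{2(p+1)}$. If $r<\Delta$, the first bound gives $W\le2\sqrt2\Delta$. ∎

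## 3 Excess Population Risk and Generalization Guarantees

**Theorem 3.1.** *Let $\delta\in(0,1)$ and $q=2\log(2n/\delta)$. For every convex selection rule, with probability at least $1-\delta$ over $D$, simultaneously for all $\psi\ge0$,*
$$\mathcal L_P(\mu_D(\psi))-\min_{\mathcal C}\mathcal L_P\le\psi+C\sqrt{\psi\gamma q}+C\gamma q\log n.$$

**Theorem 3.2.** *Let $\psi\ge0$ be fixed. Let $\hat\psi\ge0$ be any random threshold, possibly depending on $D$, and put $\omega=\mathbb E|\hat\psi-\psi|$. Every convex selection rule satisfies*
$$\big|\mathbb E\operatorname{gap}_D(\mu_D(\hat\psi))\big|\le C\big(\psi^{1/4}\gamma^{3/4}+\sqrt{\omega\gamma}+\gamma\log^2n\big).$$

A fixed threshold is the case $\omega=0$. Both theorems rest on an approximation of the gap along the entire Rashomon path.

### 3.1 Uniform Approximation Along the Path

Let $h_v(z)=\ell(\nu_{D,v};z)$. For $B\subseteq[n]$, let $h_v^B(z)$ and $s^B(v)$ be the averages of $h_v(z)$ and $s_D(v)$ over the examples indexed by $B$, with $z$ and the other examples held fixed. By (4), replacing one example changes $h_v^B(z)$ by at most $2/n$. By (5), monotonicity of $s_D$ and Jensen's inequality,
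$$\|h_v^B-h_{v'}^B\|_\infty\le\sqrt{2|s^B(v)-s^B(v')|}.\tag{9}$$
The functions $\bar h_v=h_v^{[n]}$ and $\bar s=s^{[n]}$ are deterministic. Each $s^B$ is continuous and strictly increasing, with $s^B(0)=0$ and $s^B(1)\le2$. Define
$$S_B(u)=\sum_{i\in B}\Big(\int u\,dP-u(z_i)\Big),\qquad X(v)=\frac1nS_{[n]}(\bar h_v).$$
Then $\operatorname{gap}_D(\nu_{D,v})=S_{[n]}(h_v)/n$, while $X$ is a centered empirical process.

**Lemma 3.3.** *For $q\ge2\log(2n)$,*
$$\Big\|\sup_{v\in[0,1]}\big|\operatorname{gap}_D(\nu_{D,v})-X(v)\big|\Big\|_q\le\frac{Cq\log n}{n}.$$

A grid of masses that is fine enough for one data set may be too coarse for another, which prevents a direct union bound. We use the dyadic decomposition of [BKZ20] and choose two new grids at each node. Each grid depends only on the examples on which we are conditioning.

*Proof.* Build a binary tree with root $[n]$ by splitting each set into two parts whose sizes differ by at most one, until only singletons remain. For a node $B$ with parent $A$, put $u_v^B=h_v^B-h_v^A$. Telescoping from each leaf to the root gives
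$$S_{[n]}(h_v-\bar h_v)=\sum_{i=1}^nS_{\{i\}}\big(h_v-h_v^{\{i\}}\big)+\sum_{B\ne[n]}S_B(u_v^B).$$
The first sum has absolute value at most $4$. The sizes of the non-root nodes add up to at most $n\lceil\log_2n\rceil$. So it suffices to prove, for a non-root node $B$ of size $k$, that
$$\Big\|\sup_v|S_B(u_v^B)|\Big\|_q\le Cqk/n.\tag{10}$$
Write $u_v=u_v^B$ and $M(z)=\sup_v|u_v(z)|$. Since $n^2+1\le e^q$, taking a maximum of $n^2+1$ variables increases an $L^q$ bound by a factor of at most $e$.

**Bounding the envelope $M$.** Fix $z$ and condition on the examples outside $A$. This fixes $s^A$ and $h^A$. Choose $0=v_0<\dots<v_{n^2}=1$ so that the increments of $s^A$ are at most $2/n^2$, and let
$$M_j=\sup_{v\in[v_{j-1},v_j]}|u_v(z)|.$$
Each $u_v(z)$ is a centered function of the at most $2k$ examples in $A\setminus B$, with differences bounded by $2/n$. Fact A.2 gives $\mathbb E|u_{v_j}(z)|\le C\sqrt k/n$. By (9),
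$$M_j\le|u_{v_j}(z)|+\sqrt{2\big(s^B(v_j)-s^B(v_{j-1})\big)}+2/n.$$
The conditional mean of $s^B$ is $s^A$, so the middle term has mean at most $2/n$. Hence $\mathbb EM_j\le C\sqrt k/n$.

The supremum $M_j$ also has differences bounded by $2/n$, so Fact A.2 gives $\|M_j\|_q\le C\sqrt{qk}/n$. Take the maximum over $j$ and remove the conditioning:
$$\|M(z)\|_q\le C\sqrt{qk}/n\qquad\text{for every fixed }z.\tag{11}$$

**Bounding the sum over $B$.** Now condition on the examples outside $B$. This fixes the functions $u_v$, $M$, $s^A$ and $s^B$. Choose a new grid of $n^2+1$ points on which the increments of $s^A+s^B$ are at most $4/n^2$. By (9), rounding $v$ to this grid changes $u_v$ by at most $4/n$ in supremum norm. It therefore changes $S_B(u_v)$ by at most $8k/n$.

At each grid point, Fact A.2 and Jensen's inequality bound the conditional moment:
$$\mathbb E|S_B(u_v)|^q\le(2\sqrt q)^q\,\mathbb E\Big(\sum_{i\in B}M(z_i)^2\Big)^{q/2}\le(2\sqrt{qk})^q\int M^q\,dP.$$
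Sum over the grid and remove the conditioning. Fubini's theorem and (11) then give (10). ∎

We also need concentration of the threshold. Since $0\le\sqrt{\bar s(v)}-\mathbb E\sqrt{s_D(v)}\le(\operatorname{Var}\sqrt{s_D(v)})^{1/2}$, inequality (6) and Fact A.2 give
$$\big\|\sqrt{s_D(v)}-\sqrt{\bar s(v)}\big\|_q\le C\sqrt{q/n}\qquad(q\ge2).\tag{12}$$

### 3.2 Proof of Theorem 3.1

Let $\theta^\star$ and $\theta_D$ minimize $\mathcal L_P$ and $\mathcal L_D$. As in [KZ21], we center the empirical process at $\theta^\star$: put $X^\star=\mathcal L_P(\theta^\star)-\mathcal L_D(\theta^\star)$.

By (4) and Fact A.3, the expected excess population risk of $\theta_D$ is at most $2/n$. Quadratic growth gives $\mathbb E\|\theta_D-\theta^\star\|\le2/\sqrt n$. Together with (9), this implies
$$\|\bar h_v-\ell(\theta^\star;\cdot)\|_\infty\le\sqrt{2\bar s(v)}+2/\sqrt n.\tag{13}$$

Choose a deterministic grid $0=v_0<\dots<v_{n^2}=1$ on which the increments of $\bar s$ are at most $2/n^2$. Consider the inequalities
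$$\sup_v|\operatorname{gap}_D(\nu_{D,v})-X(v)|\le Cq\log n/n,$$
$$\sqrt{\bar s(v_j)}\le\sqrt{s_D(v_j)}+C\sqrt{q/n},$$
$$|X(v_j)-X^\star|\le C\sqrt{q/n}\,\Big(\sqrt{\bar s(v_j)}+1/\sqrt n\Big).$$
The corresponding $L^q$ bounds come from Lemma 3.3, from (12), and from (13) with Fact A.2. By Markov's inequality, each of these $2n^2+3$ inequalities fails with probability at most $e^{-q}\le\delta/(4n^2)$. Suppose they all hold.

Given $\psi$, let $v=\pi(\mathcal G_D(\psi))$ and choose $j$ with $v\in[v_j,v_{j+1}]$. Then $s_D(v_j)\le\psi$, and $|X(v)-X(v_j)|\le4/n$ by (9). Hence
$$\operatorname{gap}_D(\nu_{D,v})-X^\star\le C\sqrt{\psi q/n}+Cq\log n/n.$$
The excess population risk equals the left side plus $\mathcal L_D(\nu_{D,v})-\mathcal L_D(\theta^\star)$, and this last quantity is at most $\psi$. ∎

### 3.3 Proof of Theorem 3.2

Let $\hat v=\pi(\mathcal G_D(\hat\psi))$. By Lemma 3.3, the expected gap is within $C\log^2n/n$ of $\mathbb EX(\hat v)$. Put
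$$\hat\tau=\bar s(\hat v),\qquad\tau_0=\min\{\psi,\bar s(1)\},\qquad\sigma=\sqrt{\psi/n}+1/n.$$

**Locating the stopping point.** Let $x\ge\sigma$, and suppose that $|\hat\psi-\psi|\le x/2$ but $|\hat\tau-\tau_0|>x$. There are two cases.

- If $\hat\tau>\tau_0+x$, then $\tau_0=\psi$. The point $v=\bar s^{-1}(\psi+x)$ lies below $\hat v$, so $s_D(v)\le\hat\psi\le\bar s(v)-x/2$.
- If $\hat\tau<\tau_0-x$, the point $v=\bar s^{-1}(\tau_0-x)$ lies above $\hat v$. In particular $\hat v<1$, so $s_D(v)\ge\hat\psi\ge\bar s(v)+x/2$.

In each case $|s_D(v)-\bar s(v)|\ge x/2$ at a deterministic point with $\bar s(v)\le\psi+x$. At such a point, (12) gives
$$\|s_D(v)-\bar s(v)\|_4\le C\Big(\sqrt{\bar s(v)/n}+1/n\Big)\le C\sqrt{\sigma x}.$$
Therefore
$$\Pr[|\hat\tau-\tau_0|>x]\le\Pr[|\hat\psi-\psi|>x/2]+C\sigma^2/x^2.$$
Integrating over $x\ge\sigma$ shows that $\mathbb E|\hat\tau-\tau_0|\le b$, where $b=C(\sigma+\omega)$.

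**Bounding the stopped process.** For $\tau\in[0,\bar s(1)]$, let $Z(\tau)=X(\bar s^{-1}(\tau))-X(\bar s^{-1}(\tau_0))$. By (9) and Fact A.2, $Z$ is continuous and
$$\|Z(\tau)-Z(\tau')\|_4\le C\sqrt{|\tau-\tau'|/n}.$$
Chaining over dyadic partitions on each side of $\tau_0$ gives
$$\Big\|\sup_{|\tau-\tau_0|\le x}|Z(\tau)|\Big\|_4\le C\sum_{j\ge0}2^{j/4}\sqrt{2^{-j}x/n}\le C\sqrt{x/n}.$$
Split according to the least $j\ge0$ with $|\hat\tau-\tau_0|\le2^jb$. By Markov's inequality, the $j$th event has probability at most $2^{1-j}$. Hölder's inequality yields
$$\mathbb E|Z(\hat\tau)|\le C\sum_{j\ge0}2^{-3j/4}\sqrt{2^jb/n}\le C\sqrt{b/n}.$$
Since $X$ has mean zero at every deterministic point, $\mathbb EX(\hat v)=\mathbb EZ(\hat\tau)$. Finally,
$$\sqrt{b/n}\le C\big(\psi^{1/4}n^{-3/4}+\sqrt{\omega/n}+1/n\big),$$
which completes the proof. ∎

### 3.4 The Private Rashomon Sampler

**Corollary 3.4.** *For any $\beta>0$ and $\psi\ge0$, a sample from the density on $\mathcal C$ proportional to $\exp(-\beta\max\{\mathcal L_D,\min\mathcal L_D+\psi\})$ has expected excess population risk at most*
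$$\psi+C\big(p/\beta+\psi^{1/4}\gamma^{3/4}+\gamma\log^2n\big).$$

*Proof.* We have
$$e^{-\beta\max\{\mathcal E_D,\psi\}}=\int_\psi^\infty\beta e^{-\beta s}\,\mathbf 1[\mathcal E_D\le s]\,ds.$$
So the sampler is the uniform rule at a random threshold $\hat\psi$. Given $D$, the density of $\hat\psi-\psi$ at $x>0$ is proportional to $e^{-\beta x}V(\psi+x)$. By (8), its ratio to $x^pe^{-\beta x}$ is nonincreasing. Thus $\hat\psi-\psi$ is stochastically dominated by a Gamma variable of shape $p+1$ and rate $\beta$, and $\omega\le(p+1)/\beta$.

Since $\mathbb E\min\mathcal L_D\le\min\mathcal L_P$, the expected excess risk is at most $\psi+\omega$ plus the expected gap. Apply Theorem 3.2 and $\sqrt{\omega\gamma}\le\omega+\gamma$. ∎

For example, this sampler is $\varepsilon$-differentially private for a choice of $\beta$ of order $\varepsilon n/(L\operatorname{diam}\mathcal C)$ [GTU22, Theorem 2.1]. Its expected excess population risk is then
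$$O\Big(\psi+\frac{Lp\operatorname{diam}\mathcal C}{\varepsilon n}+\frac{L^2\log^2n}{mn}\Big).$$

## 4 Lower Bounds

**Theorem 4.1.** *Let $n\ge2$, $p\ge1$ and $0<\psi\le L^2/(32m)$. Each of the following holds for the uniform rule on some mean estimation problem with squared loss over a convex body in $\mathbb R^p$.*

1. *The expected gap is at least $c\min\{\gamma\sqrt p,\ \gamma+\psi^{1/4}\gamma^{3/4}\}$.*
2. *The best uniform stability parameter is at least $c\min\{\gamma\sqrt p,\ \gamma+(n\psi)^{1/4}\gamma^{3/4}\}$.*
3. *The expected excess population risk is at least $c(\psi+\gamma)$.*

*If also $\psi\ge C\gamma$, there is a problem in the plane on which optimizing a linear criterion has expected gap at least $c\psi^{1/4}\gamma^{3/4}$.*

The construction makes the boundary of the Rashomon set nearly tangent to a face of $\mathcal C$, and puts most of the volume near that face. A small shift of the set toward the face then spreads its mass much farther along the face.

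Put $r=\sqrt{2\psi}\le1/4$. For an integer $k\ge16$, let
$$b=r/\sqrt{1+4/k},\qquad T=\{(x,y):0\le x\le y\le b\},$$
and let $\pi$ have density proportional to $y^k$ on the triangle $T$. Define
$$\Phi(\rho)=\mathbb E_\pi[\,x+y\mid x^2+y^2\le\rho^2\,].$$
The following estimate is proved in Appendix B.

**Lemma 4.2.** *The function $\Phi$ is nondecreasing, and $\Phi(r+t)-\Phi(r)\ge t\sqrt k/72$ for $0\le t\le b/k$.*

*Proof of Theorem 4.1.* The data domain is $[-\frac14,\frac14]$, and $P$ is uniform on $\{\pm\frac14\}$. Let $w$ be the sample mean, so that $\mathbb Ew=0$ and $\mathbb Ew^2=1/(16n)$. Each loss below is a squared loss up to a term independent of $\theta$. Each is $1$-Lipschitz because its domain lies in the ball of radius $1/2$.

**The baseline.** Take that ball as $\mathcal C$, with $\ell(\theta;z)=\frac12\|\theta\|^2-z\theta_1$. The Rashomon set is the ball of radius $r$ about $(w,0,\dots,0)$. The expected gap is $\mathbb Ew^2=1/(16n)$, which also bounds the stability parameter from below by Fact A.3. The expected excess risk is $1/(32n)+\psi p/(p+2)$, proving part 3.

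**The weighted triangle.** On $T$, use the prior $\pi$ and the loss
$$\ell(\theta;z)=\tfrac12\|\theta\|^2-z(x+y),\qquad\theta=(x,y).$$
Let $\mathcal G_w$ be the Rashomon set when the sample mean is $w$. Let $\Psi(w)$ be the mean of $x+y$ under $\pi(\cdot\mid\mathcal G_w)$. Then $\Psi(0)=\Phi(r)$, and the expected gap is $\mathbb E[w(\Psi(w)-\Psi(0))]$.

Choose $\rho(w)$ so that the disc of that radius about the origin has the same $\pi$-mass as $\mathcal G_w$. The empirical losses at $w$ and at $0$ differ by a $\sqrt2|w|$-Lipschitz function, and $x+y$ is $\sqrt2$-Lipschitz. Part 1 of Lemma 2.2 therefore gives
$$|\Psi(w)-\Phi(\rho(w))|\le2|w|.$$

If $w\le0$, the minimizer is the origin and $\mathcal G_w\subseteq\mathcal G_0$. Hence $\Psi(w)-\Psi(0)\le2|w|$. If $w>r/2$, then $\Psi(w)-\Psi(0)\ge-2b\ge-4w$.

If $0<w\le r/2$, we use $x+y\ge\|\theta\|$ and $\min\mathcal L_D\ge-w^2$. For $\theta\in T$ with $\|\theta\|\le r+w/2$,
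$$\mathcal E_D(\theta)\le\tfrac12(\|\theta\|-w)^2+\tfrac12w^2\le\tfrac12(r-w/2)^2+\tfrac12w^2\le\psi.\tag{14}$$
So $\rho(w)\ge r+w/2$. Lemma 4.2 and $b\ge r/2$ now give
$$\Psi(w)-\Psi(0)\ge\frac{\sqrt k}{144}\min\{w,r/k\}-2w\qquad(0<w\le r/2).\tag{15}$$

Suppose $k\le r\sqrt n$. The Paley–Zygmund inequality and symmetry give $\Pr[w\ge1/(8\sqrt n)]\ge3/32$. Chebyshev's inequality gives $\Pr[w>r/2]\le1/1024$. Combining the three ranges of $w$, the expected gap is at least
$$\frac{\sqrt k}{144}\,\mathbb E\big[w\min\{w,r/k\}\,\mathbf 1_{0<w\le r/2}\big]-4\,\mathbb Ew^2\ge\frac{c\sqrt k-C}{n}.\tag{16}$$

For stability, suppose only that $k\le rn$. Compare the all-zero data set with one that has a single entry $1/4$. By (15),
$$\Psi(1/(4n))-\Psi(0)\ge(c\sqrt k-C)/n.\tag{17}$$
Since $\ell(\theta;-\frac14)-\ell(\theta;\frac14)=(x+y)/2$, one of these two test losses changes by at least a quarter of this amount.

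**Making the prior uniform.** For $p\ge k+2$ and small $\epsilon>0$, consider the polytope
$$\mathcal C_\epsilon=\big\{(x,y,\xi):\ (x,y)\in T,\ \xi\in[0,\epsilon y]^k\times[0,\epsilon]^{p-k-2}\big\},$$
with the same formula for the loss. The uniform distribution on $\mathcal C_\epsilon$ has $(x,y)$-marginal $\pi$. The new coordinates leave the minimum loss unchanged and add at most $p\epsilon^2$ to any loss value. For each $w$, the mean of $x+y$ under the uniform rule therefore tends to $\Psi(w)$ as $\epsilon\to0$. Only finitely many values of $w$ are involved, so (16) and (17) persist for small $\epsilon$, with adjusted constants.

Take $k=\lfloor\min\{p-2,r\sqrt n\}\rfloor$ for part 1 and $k=\lfloor\min\{p-2,rn\}\rfloor$ for part 2. If $k$ exceeds a large constant, (16) and (17) give the claimed bounds. Otherwise the claimed bound has order $1/n$, and the baseline suffices.

**A linear criterion.** Use the triangle with $b=r$, the same loss, and $R=-(y+\epsilon x)$. As $\epsilon\to0$, the selected model tends to the point of $\mathcal G_w$ that maximizes $y$ and then $x$.

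For $w\le0$, this point has $x=0$ and $y\le r$. For $0<w\le r/2$, inequality (14) shows that $(\sqrt{rw},r)\in\mathcal G_w$, so the point has $x+y\ge r+\sqrt{rw}$. For $w>r/2$, it has $x+y-r\ge-2w$. Hence, when $n\psi$ exceeds a large constant, the limiting expected gap is
$$\mathbb E[w(x+y-r)]\ge\sqrt r\,\mathbb E\big[w^{3/2}\mathbf 1_{0<w\le r/2}\big]-2\,\mathbb Ew^2\ge c\psi^{1/4}n^{-3/4}.$$
Taking $\epsilon$ small completes the proof. ∎

## 5 Discussion and Future Directions

Log-concavity of the prior cannot be dropped, as the example of [SSSS09] shows. On the ball of radius $1/2$, let $\ell(\theta;z)=\frac12\|\theta\|^2+\frac12\|z\odot\theta\|$. Here $z$ is uniform on $\{0,1\}^p$, $p\gg2^n$, and $\odot$ is the coordinatewise product. For $\psi\le1/32$, put the prior on the coordinate vectors scaled to length $r=\sqrt{2\psi}$. Conditioning on $\mathcal G_D(\psi)$ retains exactly the coordinates that vanish in every example. Such coordinates exist with high probability, and each has gap $r/4$.

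Two questions remain. First, we do not know whether the term $\gamma\log^2n$ in Theorem 3.2 can be reduced to $\gamma$. A version of [NN26] that holds uniformly along a path would be a natural route. Second, our rules allow a criterion computed from independent data, but not one computed from $D$. Covering such criteria would extend the results to empirical measures of fairness and variable importance.

## A Notation and Preliminaries

A convex body is a compact convex set with nonempty interior. We write $\|\theta\|$ for the Euclidean norm, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$, and $W_2$ for the quadratic Wasserstein distance. Losses are assumed measurable and $P$-integrable in $z$.

**Normalization.** Measuring distance in units of $L/m$ and loss in units of $L^2/m$ makes $L=m=1$. Along any segment, the slope of a loss then lies in $[-1,1]$ and increases at rate at least $1$. Hence $\operatorname{diam}\mathcal C\le2$. A $1$-strongly convex $f$ with minimizer $\theta_f$ over $\mathcal C$ has *quadratic growth*: $f(\theta)-f(\theta_f)\ge\frac12\|\theta-\theta_f\|^2$.

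**Fact A.1 (Displacement interpolation [McC97]).** *Let $\mu,\mu'$ be compactly supported probability measures with densities $\varrho,\varrho'$. There is a map $T$ pushing $\mu$ to $\mu'$, with $\int\|T\theta-\theta\|^2d\mu=W_2(\mu,\mu')^2$, that has the following property. For $t\in(0,1)$, the image $\mu_t$ of $\mu$ under $T_t=(1-t)\,\mathrm{id}+tT$ has a density $\varrho_t$ satisfying*
$$\varrho_t(T_t\theta)\le\varrho(\theta)^{1-t}\varrho'(T\theta)^t\quad\text{for }\mu\text{-almost every }\theta.$$

The inequality is McCann's Jacobian identity for the optimal map, combined with concavity of $\log\det$.

**Fact A.2 (Moment inequalities; see [BLM13]).** *Let $q\ge2$. If $Y$ is a function of $k$ independent variables, and changing one of them changes $Y$ by at most $\alpha$, then $\|Y-\mathbb EY\|_q\le C\alpha\sqrt{qk}$. If $Y_1,\dots,Y_k$ are independent, then*
$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_q\le2\sqrt q\,\Big\|\Big(\sum_iY_i^2\Big)^{1/2}\Big\|_q.$$

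The first statement is the bounded differences inequality. The second follows from symmetrization and Khintchine's inequality.

**Fact A.3 ([BE02]).** *An $\alpha$-uniformly stable rule satisfies $|\mathbb E\operatorname{gap}_D(\mu_D)|\le\alpha$.*

**Lemma A.4.** *If the bounds for general convex rules in Theorems 2.1, 3.1 and 3.2 hold for all sampling rules, then they hold for all optimizing rules.*

*Proof.* Suppose a sequence of rules converges weakly for each $D$ and $\psi$. Stability bounds pass to the limit by continuity of the losses. Bounds on the expected gap pass to the limit by dominated convergence. For Theorem 3.1, with probability at least $1-\delta$ the good event occurs for infinitely many rules in the sequence. For such $D$, the bound passes to the limit for every $\psi$.

Given $R$, take the prior proportional to $\exp(-\lambda(R(\theta)+\epsilon\|\theta\|^2))$. For $\psi>0$, the set $\mathcal G_D(\psi)$ is a convex body. As $\lambda\to\infty$, the sampling rule therefore converges to the point mass at the unique minimizer $\theta_\epsilon$ of $R+\epsilon\|\cdot\|^2$ on that set.

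Let $\theta_0$ be the least-norm minimizer of $R$ on the set. Then $\|\theta_\epsilon\|\le\|\theta_0\|$ and $R(\theta_\epsilon)\le R(\theta_0)+\epsilon\|\theta_0\|^2$, so $\theta_\epsilon\to\theta_0$ as $\epsilon\to0$. For $\psi=0$, all rules coincide. Applying the first paragraph to these two limits in turn proves the lemma. ∎

## B Proof of Lemma 4.2

Write $(x,y)=\rho(\sin\alpha,\cos\alpha)$. Given $\rho<\sqrt2b$, the angle $\alpha$ has density proportional to $\cos^k\alpha$ on
$$\big[\arccos\min\{1,b/\rho\},\ \pi/4\big].$$
The left endpoint is nondecreasing in $\rho$, and $\sin\alpha+\cos\alpha$ increases on $[0,\pi/4]$. So the conditional mean $\varphi(\rho)$ of $x+y$ at radius $\rho$ is nondecreasing, and so is its running average $\Phi$.

Let $Y$ have density proportional to $y^k$ on $[0,b]$. Then
$$\mathbb EY=\frac{k+1}{k+2}\,b\ge0.9\,b,\qquad\mathbb E(b^2-Y^2)=\frac{2b^2}{k+3}\le\frac{2b^2}{k}.$$
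For $\rho\ge b$, the part of $T$ inside the disc of radius $\rho$ has width $l_\rho=\min\{Y,\sqrt{\rho^2-Y^2}\}$ at height $Y$. Its $\pi$-mass is proportional to $N(\rho)=\mathbb El_\rho$. Monotonicity of $\varphi$ gives
$$\Phi(r+t)-\Phi(r)\ge\frac{N(r+t)-N(r)}{N(r+t)}\,\big(\varphi(r)-\Phi(r)\big).\tag{18}$$

**The second factor.** Put $x_0=\sqrt{r^2-b^2}=2b/\sqrt k$. On the arc of radius $r$ in $T$, the sum $x+y$ is smallest at $(x_0,b)$. Hence $\varphi(r)\ge b+x_0$.

We have $\mathbb El_r^2\le x_0^2+2b^2/k=\frac32x_0^2$. Also $l_r\ge\min\{Y,x_0\}\ge x_0Y/b$, so $\mathbb El_r\ge0.9x_0$. Thus
$$\Phi(r)\le b+\frac{\mathbb El_r^2}{2\,\mathbb El_r}\le b+\frac56x_0.$$
The second factor in (18) is therefore at least $x_0/6=b/(3\sqrt k)$.

**The first factor.** Let $\rho=r+t$. Then $\rho\le b(1+3/k)$, so $\rho^2\le b^2(1+7/k)$ and
$$N(\rho)\le\sqrt{\mathbb E(\rho^2-Y^2)}\le3b/\sqrt k.$$
By Markov's inequality, $b^2-Y^2\le4b^2/k$ with probability at least $1/2$. On this event $\rho^2-Y^2\le11b^2/k\le Y^2$, and therefore
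$$l_\rho-l_r=\frac{\rho^2-r^2}{l_\rho+l_r}\ge\frac{2bt}{2b\sqrt{11/k}}\ge\frac{t\sqrt k}{4}.$$
Since $l_\rho\ge l_r$ always, $N(\rho)-N(r)\ge t\sqrt k/8$. The first factor in (18) is thus at least $kt/(24b)$. The product of the two bounds is $t\sqrt k/72$. ∎
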